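\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the local convergence of inexact Gauss-Newton like methods under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Gon\c calves' local convergence theorem for inexact Gauss-Newton like methods applied to injective-overdetermined systems of equations. One a priori bound on the least-squares solutions of the linearized equation shows that the method is well defined and also controls its error, so no perturbation result for the Moore-Penrose inverse is needed. The scalar majorant iteration is monotone, so one induction completes the proof. The argument also removes a hypothesis from one of the error bounds of the theorem.
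\end{abstract}

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be Hilbert spaces over the real or complex numbers, and let $F:\Omega\to\Y$ be continuously differentiable on an open set $\Omega\subseteq\X$. We are interested in a solution $x_*$ of the {\it system of nonlinear equations}
\begin{equation}\label{eq:p}
F(x)=0
\end{equation}
at which $F'(x_*)$ is injective. From a point $x_k$, the Gauss-Newton method moves to the least-squares solution of the linearization of \eqref{eq:p} at $x_k$. The inexact Gauss-Newton like methods take instead
$$
x_{k+1}=x_k+S_k,\qquad B_kS_k=-F'(x_k)^*F(x_k)+r_k,
$$
where $B_k$ stands in for $F'(x_k)^*F'(x_k)$, and the residual $r_k$ passes a preconditioned relative test of the kind introduced by Morini \cite{Mo}.

Ferreira, Gon\c calves and Oliveira \cite{FGO} proved the local convergence of these methods under a majorant condition in which the majorant function has a convex derivative. That convexity assumption was dropped by Ferreira \cite{F} for Newton's method, by Gon\c calves \cite{G1} for the Gauss-Newton method, and by Gon\c calves \cite[Theorem~2]{G} for the whole inexact family applied to \eqref{eq:p}. The last result is our subject. Later work includes refined majorant conditions that give larger radii for related methods \cite{AAM,AG}, and a version for constrained square systems \cite{GO}.

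The proofs in \cite{F,G1,G,GO} share one scheme. A perturbation lemma is used to show that $F'(x)$ is injective and to bound its inverse or Moore-Penrose inverse. In \cite{G1,G} this is a matrix result of Stewart and Wedin \cite{St,We}, quoted in a Hilbert space form. An estimate for one step follows. In \cite{F,G1,G}, two separate limit arguments then give the convergence of a scalar sequence $\{t_k\}$ and of $\{x_k\}$. The comparison $\|x_k-x_*\|\le t_k$ comes last, by a further induction and under an additional hypothesis, {\bf h3}.

Our proof changes this scheme in two places.
\begin{itemize}
\item We never estimate $F'(x)^\dagger$ for $x\ne x_*$. Before knowing that $F'(x)$ is injective, we bound the distance from $x_*$ to \emph{every} least-squares solution of the linearized equation. These solutions form an affine subspace, and a bounded affine subspace is a point. Injectivity is thus a consequence of the error estimate, and the perturbation lemma is not needed.
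\item We prove $\|x_k-x_*\|\le t_k$ first. This is possible because the map $t_k\mapsto t_{k+1}$ is increasing whether or not {\bf h3} holds. The same induction then keeps $\{x_k\}$ in the ball and forces it to converge, and no limit argument for $\{x_k\}$ is needed.
\end{itemize}
Three short statements replace the ten auxiliary statements of \cite{G}. The radius and all constants are unchanged, and the conclusion is slightly stronger.

Several ingredients are not new. The integral estimate of the linearization error and the splitting of the inexact step are those of \cite{FGO,G}, and the treatment of the residual goes back to \cite{Mo}. Absorbing a small perturbation into the left-hand side of an estimate is a standard device, and the uniqueness proof in \cite[Lemma~11]{G1} also inverts $F'$ only at $x_*$. Comparison with a monotone scalar iteration is the classical majorant principle, see \cite{OR}. Finally, for a related method, \cite[Remark~3]{GO} announces the bound $\|x_k-x_*\|\le t_k$, with no proof and no mention of {\bf h3}.

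The paper is arranged as follows. Section~\ref{sec:not} fixes the notation. The theorem is stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:pre} and~\ref{sec:proof}. Section~\ref{sec:spec} treats two special cases, and Section~\ref{sec:fin} closes with a remark on sharpness.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $B(z,\delta)$ for the open ball with center $z$ and radius $\delta$. All linear operators are bounded. The adjoint of $A$ is $A^*$, and $\cond(A):=\|A^{-1}\|\|A\|$ when $A$ is invertible.

We use two textbook facts about a linear operator $A:\X\to\Y$ with closed image. First, for each $c\in\Y$ the normal equation $A^*(Aw-c)=0$ is solvable, because it says that $Aw$ is the orthogonal projection of $c$ onto the image of $A$. In particular, every solution satisfies $\|Aw\|\le\|c\|$. Second, if $A$ is also injective, then $A^*A$ is invertible. The Moore-Penrose inverse is then $A^\dagger:=(A^*A)^{-1}A^*$, and $A^\dagger A=I$.

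\section{Local analysis for inexact Gauss-Newton like methods}\label{sec:main}
We now state Theorem~2 of \cite{G}, in the slightly stronger form that our proof gives.

\begin{theorem}\label{th:main}
Let $F:\Omega\to\Y$ be continuously differentiable on the open set $\Omega\subseteq\X$, and let $F'(x)$ have closed image for each $x\in\Omega$. Let $x_*\in\Omega$ be a zero of $F$ with $F'(x_*)$ injective. Given $R>0$, put
$$
\beta:=\|F'(x_*)^\dagger\|,\qquad \kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
$$
Assume that a continuously differentiable $f:[0,R)\to\mathbb R$ satisfies
\begin{equation}\label{eq:maj}
\beta\,\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
whenever $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$, together with
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$, $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
Fix $0\le\vartheta<1$ and $0\le\omega_2<\omega_1$, write
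$$
a:=(1+\vartheta)\omega_1,\qquad b:=\omega_1\vartheta+\omega_2,
$$
and assume $b<1$. Put $\nu:=\sup\{t\in[0,R):f'(t)<0\}$,
$$
\rho:=\sup\left\{\delta\in(0,\nu):\ a\,\frac{f(t)/f'(t)-t}{t}+b<1\ \text{ for all } t\in(0,\delta)\right\},
$$
and $r:=\min\{\kappa,\rho\}$. From $x_0\in B(x_*,r)\setminus\{x_*\}$ and $t_0:=\|x_0-x_*\|$, generate
\begin{gather}
x_{k+1}=x_k+S_k,\qquad B_kS_k=-F'(x_k)^*F(x_k)+r_k,\label{eq:xk}\\
t_{k+1}=a\,|t_k-f(t_k)/f'(t_k)|+b\,t_k,\label{eq:tk}
\end{gather}
for $k=0,1,\ldots$. Here, with $H_k:=F'(x_k)^*F'(x_k)$, the invertible operators $B_k$ and $P_k$, the residuals $r_k$ and the forcing terms $\theta_k$ are subject to
\begin{gather}
\|B_k^{-1}H_k\|\le\omega_1,\qquad \|B_k^{-1}H_k-I\|\le\omega_2,\label{eq:B}\\
\|P_kr_k\|\le\theta_k\|P_kF'(x_k)^*F(x_k)\|,\qquad 0\le\theta_k\cond(P_kH_k)\le\vartheta.\label{eq:res}
\end{gather}
Then $r>0$, both sequences are well defined, and the following hold.
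\begin{itemize}
\item[{\rm (i)}] $\{t_k\}$ lies in $(0,r)$ and decreases strictly to $0$, and $t_{k+1}/t_k\to b$.
\item[{\rm (ii)}] $\{x_k\}$ lies in $B(x_*,r)$ and converges to $x_*$. Moreover,
\begin{equation}\label{eq:comp}
\|x_k-x_*\|\le t_k,\qquad k=0,1,\ldots,
\end{equation}
and $\limsup_{k\to\infty}\|x_{k+1}-x_*\|/\|x_k-x_*\|\le b$.
\item[{\rm (iii)}] Suppose also that, for some $0\le p\le1$,
\begin{itemize}
\item[{\bf h3)}] $[f(t)/f'(t)-t]/t^{p+1}$ is strictly increasing on $(0,\nu)$.
\end{itemize}
Then, for every $k\ge0$,
$$
\|x_{k+1}-x_*\|\le a\,\frac{f(t_0)-t_0f'(t_0)}{t_0^{p+1}f'(t_0)}\,\|x_k-x_*\|^{p+1}+b\,\|x_k-x_*\|.
$$
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{G}, the operator $B_k$ is written $B(x_k)$, and \eqref{eq:comp} is asserted only under {\bf h3}. Otherwise the hypotheses and conclusions are the same.
\end{remark}

\begin{remark}
An iterate may equal $x_*$. All later iterates then equal $x_*$, by Lemma~\ref{l:step} below, and the quotients $0/0$ in {\rm (ii)} are read as $0$.
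\end{remark}

The hypotheses of Theorem~\ref{th:main}, other than {\bf h3}, are in force for the rest of this section.

\subsection{Preliminary results}\label{sec:pre}
We need one result about $f$ alone and one that links $f$ to $F$.

\subsubsection{The scalar sequence}
By {\bf h1}, {\bf h2} and the continuity of $f'$, we have $\nu>0$ and $f'<0$ on $[0,\nu)$. On this interval define
\begin{equation}\label{eq:g}
g(t):=\frac{f(t)}{f'(t)}-t=\int_0^t\left(\frac{|f'(s)|}{|f'(t)|}-1\right)ds,
\qquad \varphi(t):=a\,g(t)+b\,t.
\end{equation}

\begin{proposition}\label{pr:scalar}
The function $\varphi$ is increasing, and $\varphi(t)/t\to b$ as $t\downarrow0$. Moreover, $r>0$, $t_{k+1}=\varphi(t_k)$ for all $k$, and {\rm (i)} holds.
\end{proposition}
\begin{proof}
Since $|f'|$ is strictly decreasing on $[0,\nu)$, the integrand in \eqref{eq:g} is positive for $s<t$ and increases with $t$. So $g$ and $\varphi$ are increasing, they are positive for $t>0$, and \eqref{eq:tk} reads $t_{k+1}=\varphi(t_k)$.

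As $t\downarrow0$, both $f(t)/t$ and $f'(t)$ tend to $-1$, so $g(t)/t\to0$. Thus $\varphi(t)/t$ extends continuously to $[0,\nu)$, with value $b<1$ at $0$. This gives $\rho>0$, and then $r>0$ because $\Omega$ is open. Since $t_0<\rho$, the extended function has a maximum $\lambda<1$ on $[0,t_0]$. Hence $0<\varphi(t)\le\lambda t$ on $(0,t_0]$, so $0<t_{k+1}\le\lambda t_k$ for all $k$, and (i) follows.
\end{proof}

\subsubsection{Relationship of the majorant function with the nonlinear function}
The following a priori bound is the only place where \eqref{eq:maj} is used.

\begin{lemma}\label{l:apriori}
Let $t:=\|x-x_*\|<r$ and $A:=F'(x)$. Every solution $y$ of
\begin{equation}\label{eq:normal}
A^*\left[F(x)+A(y-x)\right]=0
\end{equation}
satisfies $\|y-x_*\|\le g(t)$. As a consequence, $A^*A$ is invertible.
\end{lemma}
\begin{proof}
Put $e:=x-x_*$, $w:=y-x_*$ and, recalling that $F(x_*)=0$,
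$$
c:=Ae-F(x)=\int_0^1\left[A-F'(x_*+\tau e)\right]e\,d\tau .
$$
Equation \eqref{eq:normal} is $A^*(Aw-c)=0$, so $\|Aw\|\le\|c\|$. From $F'(x_*)^\dagger F'(x_*)=I$, \eqref{eq:maj} and {\bf h1} we get
\begin{align*}
\|w\|\le\beta\|F'(x_*)w\|&\le\beta\|A-F'(x_*)\|\,\|w\|+\beta\|c\|\\
&\le[1+f'(t)]\,\|w\|+\int_0^1[f'(t)-f'(\tau t)]\,t\,d\tau .
\end{align*}
The last integral equals $tf'(t)-f(t)=-f'(t)g(t)$. Cancelling $\|w\|$ leaves $0\le f'(t)\,[\|w\|-g(t)]$, and $f'(t)<0$ gives $\|w\|\le g(t)$.

Since $A$ has closed image, \eqref{eq:normal} has solutions, and they form a translate of $\ker A$. We have just shown that this set is bounded. Therefore $\ker A=\{0\}$, and $A^*A$ is invertible.
\end{proof}

\subsection{Inexact Gauss-Newton like sequence}\label{sec:proof}
Write $d_k:=\|x_k-x_*\|$.

\begin{lemma}\label{l:step}
If $d_k<r$, then $H_k$ is invertible, $x_{k+1}$ is well defined, and $d_{k+1}\le\varphi(d_k)$.
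\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:apriori} at $x=x_k\in\Omega$. It shows that $H_k$ is invertible, so \eqref{eq:res} makes sense, and \eqref{eq:xk} determines $x_{k+1}$. Let $y$ solve \eqref{eq:normal}, and put $e:=x_k-x_*$ and $w:=y-x_*$. Then
$$
F'(x_k)^*F(x_k)=H_k(e-w),\qquad \|w\|\le g(d_k).
$$
With $M:=B_k^{-1}H_k$ and $v:=H_k^{-1}r_k$, the step \eqref{eq:xk} becomes
$$
x_{k+1}-x_*=(I-M)e+M(w+v).
$$
By \eqref{eq:res},
$$
\|v\|=\|(P_kH_k)^{-1}P_kr_k\|\le\theta_k\|(P_kH_k)^{-1}\|\,\|P_kH_k(e-w)\|\le\vartheta\|e-w\|.
$$
Hence \eqref{eq:B} gives
$$
d_{k+1}\le\omega_2d_k+\omega_1\big[g(d_k)+\vartheta\,(d_k+g(d_k))\big]=\varphi(d_k),
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:scalar} gives $r>0$ and (i). We have $d_0=t_0$. If $d_k\le t_k$, then $d_k<r$, so $x_{k+1}$ is well defined by Lemma~\ref{l:step}. Since $\varphi$ is increasing,
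\begin{equation}\label{eq:chain}
d_{k+1}\le\varphi(d_k)\le\varphi(t_k)=t_{k+1}.
\end{equation}
By induction, $\{x_k\}$ is well defined and \eqref{eq:comp} holds. In view of (i), $\{x_k\}$ lies in $B(x_*,r)$ and converges to $x_*$. The first inequality in \eqref{eq:chain}, together with $\varphi(t)/t\to b$, gives the bound on the upper limit in (ii).

Under {\bf h3}, the inequality $d_k\le t_0$ gives $g(d_k)\le[g(t_0)/t_0^{p+1}]\,d_k^{p+1}$. Substituting this in $d_{k+1}\le a\,g(d_k)+b\,d_k$ yields (iii).
\end{proof}

\section{Special cases}\label{sec:spec}
We specialize Theorem~\ref{th:main} to two majorant functions used in \cite{F,G1,G}. Throughout this section, $F$, $x_*$, $\beta$, $\kappa$, $a$, $b$ and the conditions \eqref{eq:xk}, \eqref{eq:B}, \eqref{eq:res} on $\{x_k\}$ are as in that theorem, and $t_0=\|x_0-x_*\|$.

\subsection{Convergence under a H\"older-like condition}
The first case is Theorem~12 of \cite{G}.

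\begin{corollary}
Let $K>0$ and $0<p\le1$ be such that
$$
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le K(1-\tau^p)\|x-x_*\|^p
$$
for $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$. Then {\rm (i)}, {\rm (ii)} and the estimate in {\rm (iii)} hold with $f(t)=Kt^{p+1}/(p+1)-t$ and
$$
r=\min\left\{\kappa,\ \left[\frac{(1-b)(p+1)}{K\,[ap+(1-b)(p+1)]}\right]^{1/p}\right\}.
$$
\end{corollary}
\begin{proof}
For this $f$ the hypothesis is \eqref{eq:maj}, and {\bf h1} and {\bf h2} are clear. We have
$$
g(t)=\frac{pKt^{p+1}}{(p+1)(1-Kt^p)},
$$
so {\bf h3} holds. Solving $\varphi(t)<t$ and using $\kappa\le R$ gives the value of $r$.
\end{proof}

\subsection{Convergence under a generalized Lipschitz condition}
The second case is Wang's condition \cite{W}. Here Theorem~14 of \cite{G} gives \eqref{eq:comp} when $t^{1-p}L(t)$ is nondecreasing for some $p\in[0,1]$. That restriction can be dropped.

\begin{corollary}
Let $L$ be positive and integrable on $[0,R)$, and suppose that
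$$
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le\int_{\tau\|x-x_*\|}^{\|x-x_*\|}L(u)\,du
$$
for $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$. Let $r$ be the radius of Theorem~\ref{th:main} for $f(t)=\int_0^tL(u)(t-u)\,du-t$, and let $0<t_0<r$. Then {\rm (i)} and {\rm (ii)}, including \eqref{eq:comp}, hold with
$$
t_{k+1}=\frac{a\int_0^{t_k}uL(u)\,du}{1-\int_0^{t_k}L(u)\,du}+b\,t_k .
$$
\end{corollary}
\begin{proof}
The derivative $f'(t)=\int_0^tL(u)\,du-1$ is continuous and strictly increasing, so \eqref{eq:maj}, {\bf h1} and {\bf h2} hold. The recursion is \eqref{eq:tk}, because $tf'(t)-f(t)=\int_0^tuL(u)\,du$.
\end{proof}

\begin{remark}
Hypothesis {\bf h3} can fail for every $p$. Take $R=1$, with $L=1$ on $[0,1/2]$ and $L=1/4$ on $(1/2,1)$. Then $\nu=1$ and $g(1/2)=1/4$. From $g'=-ff''/(f')^2$, the right derivative of $g$ at $1/2$ is $3/8$. Since $\frac12\cdot\frac38<\frac14$, the function $g(t)/t^{p+1}$ has a negative right derivative at $1/2$ for every $p\ge0$.
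\end{remark}

\section{Final remarks}\label{sec:fin}
Theorem~\ref{th:main} has been reduced to the chain \eqref{eq:chain}. Its first inequality comes from one a priori bound for the linearized problem, and its second from the integral formula \eqref{eq:g}.

When $\omega_1=1+\omega_2$, which includes the inexact Gauss-Newton method, neither inequality can be improved. To see this, we adapt the example that shows the optimality of the radius for the exact method in \cite[Lemma~10]{G1}. Given $f$ satisfying {\bf h1} and {\bf h2}, let $F$ be its odd extension to $(-R,R)$ and let $x_*=0$. Then $\beta=1$ and \eqref{eq:maj} is an equality. The choices
$$
B_k=F'(x_k)^2/\omega_1,\qquad P_k=1,\qquad \theta_k=\vartheta,\qquad r_k=-\vartheta F'(x_k)F(x_k)
$$
satisfy \eqref{eq:B} and \eqref{eq:res}. Since $a=1+b$ in this case,
$$
x_{k+1}=x_k-a\,F(x_k)/F'(x_k)=-\operatorname{sign}(x_k)\,\varphi(|x_k|),
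$$
so $|x_k|=t_k$ for all $k$. For these parameters, $t_k$ is therefore the exact worst-case error after $k$ steps, whether or not {\bf h3} holds.

\end{document}
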